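\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newcommand{\rd}[2]{\mathrm{D}_{\alpha}\left(#1\,\|\,#2\right)}
\newcommand{\renyi}{R\'enyi}

\begin{document}
\title{A Short Proof of the \renyi\ Privacy Bound\\ for the Sampled Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sampled Gaussian Mechanism (SGM) evaluates a function on a random sample of the data and perturbs the result with Gaussian noise. Mironov, Talwar and Zhang proved that with sampling rate $q$ and noise scale $\sigma$ it is $(\alpha,2q^2\alpha/\sigma^2)$-\renyi\ differentially private over an explicit range of parameters.

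We give a short, self-contained proof of their theorem: differentiate the divergence in the signal-to-noise ratio, and bound the derivative by the triangle inequality. The proof also removes one of their two conditions on $\alpha$ and relaxes the other to its optimal leading constant.
\end{abstract}

\section{Introduction and Definitions}

A differentially private algorithm uses randomness to conceal the contribution of each individual. The Sampled Gaussian Mechanism (SGM) uses it twice, first to select records and then to perturb the answer. It is the basic step of private stochastic gradient descent as analyzed by Abadi et al.~\cite{ACG16}, who showed that its privacy cost is asymptotically quadratic in the sampling rate~$q$. Bun et al.~\cite{BDRS18} gave a bound with explicit constants for samples of fixed size. For independent sampling, Mironov, Talwar and Zhang~\cite[Theorem~11]{MTZ19} proved the bound $2q^2\alpha/\sigma^2$ on \renyi\ differential privacy of order~$\alpha$. That theorem is our subject.

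Its original proof begins with a symmetrization argument showing that one direction of the \renyi\ divergence dominates the other. The integral for the dominant direction is then cut in two. The bulk is handled by a second symmetrization and an inequality from~\cite{BDRS18}, and the tail by a Gaussian tail estimate followed by numerical checks in three regimes of the parameters.

Other analyses that we know of do not give this theorem in full. The bounds of Wang et al.~\cite{WBK19} and of Zhu and Wang~\cite{ZW19} apply to general mechanisms and take the form of binomial sums at integer orders. Building on these sums, Liang et al.~\cite[Lemma~3]{LWG20} obtain $2q^2\alpha/\sigma^2$ for smaller $\sigma$, but under a condition that forces $q\alpha(1+\sigma^2)<1$. Steinke~\cite[Theorem~38]{Ste22} treats general mechanisms with concentrated differential privacy, and for the Gaussian gets the constant $5$ in place of~$2$.

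In this note we derive the theorem from one integration by parts, one shift of a Gaussian variable, and Minkowski's inequality. No integral is split, no tail is estimated, and the two directions of the divergence are never compared. The hypotheses we need are weaker than those of~\cite{MTZ19}; see Table~\ref{tab:bounds}.

The setting is that of~\cite{MTZ19}. Datasets are finite sets, and two of them are \emph{adjacent} if one is obtained by adding an element to the other. A function $f$ from datasets to $\R^d$ has \emph{$\ell_2$-sensitivity $1$} if $\|f(S)-f(S')\|_2\leq 1$ whenever $S$ and $S'$ are adjacent.

\begin{defi}[\renyi\ divergence]
For $\alpha>1$ and positive probability densities $P$ and $Q$ on $\R^d$, set
\[
\rd{P}{Q}\eqdef\frac1{\alpha-1}\ln\int P^{\alpha}Q^{1-\alpha}.
\]
\end{defi}

\begin{defi}[\renyi\ differential privacy~\cite{Mir17}]
A mechanism $\M$ is $(\alpha,\eps)$-RDP if $\rd{\M(S)}{\M(S')}\leq\eps$ for every ordered pair of adjacent datasets $S,S'$.
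\end{defi}

\begin{defi}[Sampled Gaussian Mechanism]
Let $0<q\leq1$ and $\sigma>0$. On input $S$, the mechanism $\SG_{q,\sigma}$ forms a subset $T\subseteq S$ by keeping each element independently with probability $q$, and outputs a draw from $\calN(f(T),\sigma^2\mathbb{I}^d)$.
\end{defi}

Throughout, $\alpha>1$ is a real number and
\[
L\eqdef\ln\left(1+\frac1{q(\alpha-1)}\right).
\]

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Reference & Conditions on $q,\sigma$ & Conditions on $\alpha$\\
\midrule
Mironov et al.~\cite{MTZ19} & $q\leq\frac15$, $\sigma\geq4$ &
$\alpha\leq\frac12\sigma^2L-2\ln\sigma$ \ and \
$\alpha\leq\frac{\sigma^2L^2/2-\ln5-2\ln\sigma}{L+\ln(q\alpha)+1/(2\sigma^2)}$\\
Liang et al.~\cite{LWG20} & $\sigma^2\geq\frac59$ &
$\alpha\leq1+\frac23\sigma^2\ln\frac1{q\alpha(1+\sigma^2)}$\\
Theorem~\ref{thm:main} & $q\leq\frac25$, $\sigma\geq2$ & $\alpha\leq2\sigma^2L-3$\\
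\bottomrule
\end{tabular}
\caption{\small Sufficient conditions for SGM with sensitivity $1$ to be $(\alpha,2q^2\alpha/\sigma^2)$-RDP. The conditions in the first row imply those in the last.}
\label{tab:bounds}
\end{table}

\section{Reducing to One Gaussian Variable}

Let $G\sim\calN(0,1)$. For a signal-to-noise ratio $s\geq0$ and a real exponent $\beta$, put
\[
X\eqdef e^{sG-s^2/2},\qquad Y\eqdef 1-q+qX,\qquad F_\beta(s)\eqdef\E[Y^\beta].
\]
Then $\E[X^\beta]=e^{\beta(\beta-1)s^2/2}$, $\E[Y]=1$ and $F_\beta(0)=1$.

As in~\cite[Theorem~4]{MTZ19}, we condition on the sample drawn from the records that the two datasets share. The two directions of the divergence correspond to the exponents $\alpha$ and $1-\alpha$.

\begin{lem}\label{lem:reduction}
Let $f$ have $\ell_2$-sensitivity $1$. If $\ln F_\beta(s)\leq(\alpha-1)\eps$ for both $\beta\in\{\alpha,1-\alpha\}$ and all $s\in[0,1/\sigma]$, then $\SG_{q,\sigma}$ is $(\alpha,\eps)$-RDP.
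\end{lem}
\begin{proof}
Let $x\notin S$, and let $p_T$ be the probability of sampling $T$ from $S$. The output densities on $S$ and on $S\cup\{x\}$ are $P=\sum_Tp_TP_T$ and $Q=\sum_Tp_TQ_T$, where
\[
P_T=\calN(f(T),\sigma^2\mathbb{I}^d),\qquad
Q_T=(1-q)P_T+q\,\calN(f(T\cup\{x\}),\sigma^2\mathbb{I}^d).
\]
Put $v_T=(f(T\cup\{x\})-f(T))/\sigma$, so that $\|v_T\|_2\leq1/\sigma$. At the point $f(T)+\sigma g$ the ratio $Q_T/P_T$ equals $1-q+q\exp(\langle v_T,g\rangle-\|v_T\|_2^2/2)$. Under $P_T$ it is therefore distributed as $Y$ with $s=\|v_T\|_2$.

At every point, $Q/P$ is the average of the ratios $Q_T/P_T$ with weights $p_TP_T/P$. For both exponents $r\mapsto r^\beta$ is convex on $(0,\infty)$, so Jensen's inequality gives
\[
\int P\left(\frac QP\right)^{\beta}
\leq\sum_Tp_T\int P_T\left(\frac{Q_T}{P_T}\right)^{\beta}
=\sum_Tp_TF_\beta(\|v_T\|_2)\leq e^{(\alpha-1)\eps}.
\]
For $\beta=\alpha$ this says $\rd{Q}{P}\leq\eps$, and for $\beta=1-\alpha$ it says $\rd{P}{Q}\leq\eps$.
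\end{proof}

\section{RDP Analysis by Differentiation}

Section~\ref{ss:derivative} computes $F_\beta'$, in which the factor $q^2$ appears without any approximation. Section~\ref{ss:bound} compares $F_\beta'$ with $F_\beta$ and integrates.

\subsection{Differentiating $F_\beta$}\label{ss:derivative}

\begin{lem}\label{lem:derivative}
For all real $\beta$ and all $s\geq0$,
\[
F_\beta'(s)=\beta(\beta-1)\,q^2s\;\E[X^2Y^{\beta-2}].
\]
\end{lem}
\begin{proof}
Write $h(G)=XY^{\beta-1}$. Since $\partial X/\partial s=(G-s)X$, Gaussian integration by parts, $\E[Gh(G)]=\E[h'(G)]$, yields
\[
F_\beta'(s)=\beta q\,\E[(G-s)h(G)]=\beta q\,\E[h'(G)-sh(G)].
\]
Since $\partial X/\partial G=sX$, we have $h'(G)-sh(G)=(\beta-1)qsX^2Y^{\beta-2}$, which gives the formula. Differentiating under the expectation and integrating by parts are both justified because $Y$ lies between $1$ and $X$, so that all integrands are $O(e^{C|G|})$ for some $C$, uniformly for bounded $s$.
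\end{proof}

\subsection{The Closed-Form Bound}\label{ss:bound}

\begin{lem}\label{lem:ratio}
Suppose that $q\leq\frac25$, $0\leq s\leq\frac12$ and $(\alpha+3)s^2/2\leq L$. Then for $\beta\in\{\alpha,1-\alpha\}$,
\[
\E[X^2Y^{\beta-2}]\leq4\,\E[Y^\beta].
\]
\end{lem}
\begin{proof}
The standard normal density $\varphi$ satisfies $e^{2sg-s^2}\varphi(g)=e^{s^2}\varphi(g-2s)$. Up to the factor $e^{s^2}$, weighting by $X^2$ thus shifts $G$ by $2s$, which multiplies $X$ by $e^{2s^2}$. That is,
\[
\E[X^2Y^{\beta-2}]=e^{s^2}\,\E[Z^{\beta-2}],\qquad\text{where }Z\eqdef1-q+qe^{2s^2}X.
\]
As $e^{s^2}\leq e^{1/4}<\frac43$, it is enough to show that $\E[Z^{\beta-2}]\leq3\,\E[Y^\beta]$.

If $\beta\leq2$, this holds pointwise: from $Z\geq Y\geq\frac35$ we get $Z^{\beta-2}\leq Y^{\beta-2}\leq\frac{25}9Y^\beta$.

Otherwise $\beta=\alpha>2$. In the norm $\|W\|_\alpha=(\E|W|^\alpha)^{1/\alpha}$, the variable $Z$ is close to $Y$:
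\[
\|Z-Y\|_\alpha=q\,(e^{2s^2}-1)\,e^{(\alpha-1)s^2/2}
\leq q\,(e^{(\alpha+3)s^2/2}-1)\leq q\,(e^L-1)=\frac1{\alpha-1}.
\]
Since $\|Y\|_\alpha\geq\E[Y]=1$, Minkowski's inequality gives $\|Z\|_\alpha\leq\bigl(1+\frac1{\alpha-1}\bigr)\|Y\|_\alpha$. By Jensen's inequality, and $\|Y\|_\alpha\geq1$ once more,
\[
\E[Z^{\alpha-2}]\leq\|Z\|_\alpha^{\alpha-2}
\leq\left(1+\frac1{\alpha-1}\right)^{\alpha-2}\|Y\|_\alpha^{\alpha-2}
\leq e\,\|Y\|_\alpha^{\alpha}<3\,\E[Y^\alpha].\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
Let $f$ have $\ell_2$-sensitivity $1$, and let $q\leq\frac25$, $\sigma\geq2$ and $1<\alpha\leq2\sigma^2L-3$. Then $\SG_{q,\sigma}$ is $(\alpha,2q^2\alpha/\sigma^2)$-RDP.
\end{thm}
\begin{proof}
Let $\beta\in\{\alpha,1-\alpha\}$; in either case $\beta(\beta-1)=\alpha(\alpha-1)$. Every $s\in[0,1/\sigma]$ meets the hypotheses of Lemma~\ref{lem:ratio}, so by Lemma~\ref{lem:derivative},
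\[
(\ln F_\beta)'(s)\leq4\alpha(\alpha-1)q^2s.
\]
Integrating from $\ln F_\beta(0)=0$ gives $\ln F_\beta(s)\leq2\alpha(\alpha-1)q^2/\sigma^2$ on this interval. Now apply Lemma~\ref{lem:reduction}.
\end{proof}

The theorem of Mironov, Talwar and Zhang is a special case.

\begin{cor}[{\cite[Theorem~11]{MTZ19}}]
Let $f$ have $\ell_2$-sensitivity $1$, and let $q\leq\frac15$, $\sigma\geq4$,
\[
1<\alpha\leq\tfrac12\sigma^2L-2\ln\sigma
\qquad\text{and}\qquad
\alpha\leq\frac{\frac12\sigma^2L^2-\ln5-2\ln\sigma}{L+\ln(q\alpha)+1/(2\sigma^2)}.
\]
Then $\SG_{q,\sigma}$ is $(\alpha,2q^2\alpha/\sigma^2)$-RDP.
\end{cor}
\begin{proof}
The first condition on $\alpha$ gives $\alpha+3<4\alpha\leq2\sigma^2L$, so Theorem~\ref{thm:main} applies. The second condition is not needed.
\end{proof}

\section{Discussion}

The proof is now complete. We close with the sources of its ingredients and two remarks on which nothing above depends.

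\paragraph{Origins of the ideas.}
Lemma~\ref{lem:reduction} is a version of the reduction in~\cite{MTZ19}, and viewing the reverse divergence as a moment of order $1-\alpha$ is standard~\cite{vEH14}. Lemma~\ref{lem:derivative} is an instance of classical Gaussian interpolation, or equivalently of It\^o's formula for geometric Brownian motion. \renyi\ divergence has been differentiated along diffusions before, by Vempala and Wibisono~\cite{VW19} for sampling and by Chourasia, Ye and Shokri~\cite{CYS21} for the privacy of noisy gradient descent. The bound $Y\geq1-q$ is used in~\cite{ACG16}. The threshold $1/(\alpha-1)$ appears in~\cite{BDRS18,MTZ19} as a \emph{pointwise} bound on the perturbation $Y-1$. Such a bound fails on a Gaussian tail, which must then be estimated separately. Lemma~\ref{lem:ratio} requires its perturbation $Z-Y$ to be below the threshold only \emph{in norm}, and so leaves no tail. We are not aware of an earlier analysis of SGM along these lines.

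\paragraph{The range of orders.}
In Theorem~\ref{thm:main}, the condition $\alpha\leq2\sigma^2L-3$ cannot be relaxed to $\alpha\leq c\sigma^2L-3$ for any $c>2$. This reflects the known loss of amplification at large orders~\cite{WBK19,Ste22}. Fix $\sigma$ and $b\in(2,c)$, take $\alpha=1+b\sigma^2\ln(1/q)$, and let $q\to0$. Then $L\sim\ln(1/q)$, so the relaxed condition eventually holds. But for $f(T)=|T|$, the inequality $Y\geq qX$ gives
\[
\rd{\SG_{q,\sigma}(\{x\})}{\SG_{q,\sigma}(\emptyset)}
=\frac{\ln F_\alpha(1/\sigma)}{\alpha-1}
\geq\frac{\alpha}{2\sigma^2}-\frac{\alpha\ln(1/q)}{\alpha-1}
=\left(\frac12-\frac1b\right)\frac{\alpha}{\sigma^2},
\]
which exceeds $2q^2\alpha/\sigma^2$ for small $q$.

\paragraph{The two directions.}
The inequality $F_\alpha\geq F_{1-\alpha}$, written $A_\alpha\geq B_\alpha$ in~\cite{MTZ19}, is useful in its own right for numerical accounting. It is proved there for general symmetric noise. For Gaussian noise it also follows from Lemma~\ref{lem:derivative}, which says that
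\[
(\ln F_\beta)'(s)=\beta(\beta-1)\,q^2s\;\E_\beta[(X/Y)^2],
\]
where $\E_\beta$ is expectation under the probability measure reweighted in proportion to $Y^\beta$. The derivative of $\E_\beta[(X/Y)^2]$ in $\beta$ is the covariance of $(X/Y)^2$ and $\ln Y$ under that measure. Both are nondecreasing functions of $X$, so the covariance is nonnegative (Chebyshev's association inequality). Hence $(\ln F_\alpha)'\geq(\ln F_{1-\alpha})'$, and integrating from $s=0$ gives the inequality.

\end{document}
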